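# Private Persuasion against Coalitions: Tight Signal Bounds for a Single Agent Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private Bayesian persuasion in the model of Shaki, Gan, and Kraus, where $n$ agents fall into a few types and up to $d$ of them may deviate together. For constant $d$ and constantly many types and actions, their paper states that optimal policies need only constantly many signals per agent and can be computed in polynomial time. We show that, under the model's definition of stability, neither statement extends beyond $d=1$ (the second assuming $\mathrm P\ne\mathrm{NP}$ when $d=2$), and we determine what holds instead.

For fixed $d\ge2$ and constantly many actions, $2^{O(n^{d-1})}$ signals per agent suffice. Conversely, there are instances with one type, one world, and constantly many actions in which the optimal utility is $1$, but any positive utility requires $2^{\Omega(n^{d-1})}$ signals. With a suitable constant number of actions, the problem is NP-complete for $d=2$ and EXP-complete for every fixed $d\ge3$, again with one type and one world. With five types, exponentially many signals remain necessary even if deviating agents show each other their recommended actions.

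## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), a principal commits to a way of informing agents in order to steer their actions. When utilities have externalities, she also correlates those actions. If agents can only deviate alone, it is enough to tell each of them what to do (Bergemann and Morris 2016).

Shaki, Gan, and Kraus (2025a), henceforth SGK, showed that more information is needed when up to $d$ agents can deviate together. They proposed to control this information by grouping agents into *types*. For constant $d$ and constantly many types and actions, they give polynomial-time algorithms for public, semi-private, and private persuasion. Their private policies shuffle signals among agents of the same type, and the number of signals per agent does not depend on the number $n$ of agents.

We ask how far types can be exploited in the private case. Types make utilities anonymous, but beliefs can still depend on names. An agent who considers deviating with a particular partner must estimate what that partner would otherwise do. We show that the principal may have to send an agent one bit for each of a constant fraction of the coalitions she could join.

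### Contributions and Technical Novelties

Throughout, $d$ and the numbers of types and actions are constants. The lower bounds use a large constant number of actions, depending on $d$.

- **Signals.** We give a revelation principle with $2^{O(n^{d-1})}$ signals per agent (Theorem 3.1) and a matching lower bound for every $d\ge2$ (Theorem 5.2). The lower bound holds with one type and one world, and applies to every stable policy with positive utility.
- **Complexity.** The problem is NP-complete for $d=2$ and EXP-complete for $d\ge3$ (Theorems 3.2, 6.1, and 6.2). With one type and one world, it is hard even to distinguish optimal utility $1$ from $0$.
- **Disclosure.** With five types, $2^{\Omega(n)}$ signals are needed even if the members of a coalition see each other's recommended actions (Theorem 5.3).

| Coalition size | Signals per agent (worst case) | Complexity |
|---|---|---|
| $d=1$ (known) | $O(1)$ | P |
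| $d=2$ | $2^{\Theta(n)}$ | NP-complete |
| fixed $d\ge3$ | $2^{\Theta(n^{d-1})}$ | EXP-complete |

These results contradict the two theorems in Section 5 of SGK when those are read with SGK's Definition 1. That section evaluates deviations by an anonymous formula which differs from the definition, as we explain in Section 2. We make no claim against the private algorithm for that anonymous notion. SGK's public and semi-private results are unaffected.

The main difficulty is that a symmetric game with few actions offers only constantly many kinds of deviation, and its utilities cannot refer to individuals. We use three devices to overcome this. One-bit *passwords* force identical agents into commonly known roles. An *agreement test* forces two agents to agree on an array with $\Theta(n^{d-1})$ entries, although a joint action carries only $O(n)$ bits. Finally, *tournaments* give the agents distinct ranks using only pairs.

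### A Motivating Example

A company privately advises the members of a committee how to vote, and only the tally matters. Ann is asked to vote against the company together with Ben. If Ben was advised to vote against it anyway, the pact changes one vote; otherwise it changes two. Ann may therefore accept this pact with Ben and refuse it with Carl, although the two have identical preferences. The company can shape these decisions by what it tells Ann about each colleague.

### Related Work

For unilateral deviations, Papadimitriou and Roughgarden (2008) use symmetry to optimize over correlated equilibria of symmetric games. Our upper bounds combine their averaging idea with SGK's idea of merging signals that block the same deviations.

The closest lower bound is SGK's NP-hardness theorem, in which both $d$ and the number of worlds grow. Shaki, Gan, and Kraus (2025b) study deviating pairs in matching markets, with the matching announced publicly. Their problem is tractable with few types, and their hardness results do not bound the number of types.

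Coalitional refinements of correlated equilibrium were studied by Moreno and Wooders (1996) and Bloch and Dutta (2009), among others. Liu, Farina, and Ozdaglar (2026) prove NP-hardness results for coalitions that deviate without seeing recommendations, in games that need not be symmetric.

Our chains of overlapping beliefs follow the idea of the electronic mail game (Rubinstein 1989). Our reduction for pairs is a directed, multi-colored relative of optimization over degree sequences (Deza et al. 2018).

## 2 The Problem

We use the model of SGK. There is a finite set $\Omega$ of worlds with prior $\mu$, a set $N$ of $n$ agents partitioned into types, and a set $A$ of actions. The *profile* $\rho_{\mathbf a}$ of a joint action $\mathbf a\in A^n$ counts the agents of each type who play each action.

An agent $i$ of type $T$ has utility $u_i(\mathbf a\mid\omega)=u_T(a_i,\rho_{\mathbf a}\mid\omega)$. The principal has utility $u_0(\rho_{\mathbf a}\mid\omega)$. Utilities are given as tables of rationals. With constantly many types and actions, the tables have polynomially many entries.

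### The Principal's Policy

A *private policy* maps each world to a finitely supported distribution over vectors $s=(s_i)_{i\in N}$. Agent $i$ sees only her *signal* $s_i=(a_i,g_i)$, which consists of a recommended action and additional information. An *outcome* is a vector $s$ of positive probability. An agent *deems possible* the outcomes that agree with her signal.

A *lottery policy* is obtained from a private policy by permuting the signals uniformly at random within each type.

### Agents' Belief and Stability of the Policy

A *proposal* $\pi=(S,\mathbf a')$ consists of a nonempty set $S$ of at most $d$ agents and actions $\mathbf a'\in A^S$. Let $\mathbf a\oplus\mathbf a'$ be $\mathbf a$ with the actions of $S$ overwritten by $\mathbf a'$. The *gain* of a member $i\in S$ is
$$G_i(\pi;\mathbf a,\omega)=u_i(\mathbf a\oplus\mathbf a'\mid\omega)-u_i(\mathbf a\mid\omega).$$

**Definition 1 (Stable policy; SGK, Definition 1).** Member $i$ *vetoes* $\pi$ at signal $s_i$ if $\mathbb E[G_i(\pi;\mathbf a,\omega)\mid s_i]\le0$. A policy is *stable* if, in every outcome, every proposal is vetoed by one of its members.

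The principal maximizes her expected utility over stable policies. The *decision problem* asks whether some stable private policy achieves at least a given rational utility.

### An Example

Section 5 of SGK summarizes a deviation by a table $\delta$ of how many agents move from each action to each other action. It then applies the same $\delta$ to every joint action that an agent deems possible. In Definition 1, however, the partners are fixed and their recommendations vary with the joint action. The difference already matters for three agents.

**Proposition 2.1.** *There is an instance with three agents, three actions, one type, one world, and $d=2$ in which the optimal utility is $1$, but no stable lottery policy has positive utility.*

*Proof.* Let $A=\{\mathsf a,\mathsf b,\mathsf c\}$. The agent who plays $\mathsf c$ in the profile $\{\mathsf a,\mathsf a,\mathsf c\}$ gets $1$, and so does the agent who plays $\mathsf a$ in $\{\mathsf a,\mathsf b,\mathsf c\}$. The principal gets $1$ at $\{\mathsf a,\mathsf b,\mathsf b\}$. All other utilities are $0$.

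Always recommending $(\mathsf a,\mathsf b,\mathsf b)$ is stable. No profile rewards two agents, and no agent can obtain a reward by deviating alone.

Now suppose a lottery policy has positive utility. Then some outcome recommends $(\mathsf a,\mathsf b,\mathsf b)$. Propose that agent 2 play $\mathsf c$ and agent 3 play $\mathsf a$. Neither can lose. Agent 2 gains if $a_1=\mathsf a$, which she deems possible. Agent 3 gains if $a_1=\mathsf b$, which she deems possible because the lottery may swap the signals of agents 1 and 2. So nobody vetoes the proposal. ∎

## 3 Revelation Principle for Private Persuasion

The example suggests that signals must name partners. Let $P_i$ be the set of proposals that have $i$ as a member.

**Definition 2 (Veto profile).** A *veto profile* is a vector $V=(V_i)_{i\in N}$ with $V_i\subseteq P_i$, such that every proposal belongs to some $V_i$.

Consider the following LP. It has a variable $x(\omega,\mathbf a,V)\ge0$ for each world, joint action, and veto profile. It maximizes $\sum x(\omega,\mathbf a,V)\,u_0(\rho_{\mathbf a}\mid\omega)$ subject to
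$$\sum_{\mathbf a,V}x(\omega,\mathbf a,V)=\mu(\omega)\qquad\text{for all }\omega,\tag{1}$$
and, for all $i\in N$, $b\in A$, $U\subseteq P_i$, and $\pi\in U$,
$$\sum_{\omega,\mathbf a,V:\ a_i=b,\ V_i=U}x(\omega,\mathbf a,V)\,G_i(\pi;\mathbf a,\omega)\le0.\tag{2}$$

**Theorem 3.1.** *Every feasible solution defines a stable policy with signals $(a_i,V_i)$, and every stable policy gives a feasible solution with the same utility. Hence, for constant $d$ and $|A|$, it is without loss of optimality to use $2^{O(n^{d-1})}$ signals per agent.*

Omitted proofs are in the appendix.

Symmetry can still be used, provided that agents are also renamed *inside* the signals. For $d=2$, the set $V_i$ colors the other agents with constantly many colors, so it has only polynomially many forms up to renaming. For $d=3$ it colors pairs of other agents, and has exponentially many forms.

**Theorem 3.2.** *For constantly many types and actions, the decision problem is in P for $d=1$, in NP for $d=2$, and in EXP for every fixed $d$.*

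## 4 Veto Systems

All our lower bounds use the following intermediate problem.

**Definition 3 (Veto system).** A *veto system* has agents partitioned into *roles*, disjoint sets of *labels* for the roles, and a list of *tests*. A labeling gives each agent a label of her role. Its *histogram* $h$ counts the agents with each label.

A test of *arity* $k$ lists roles $R_1,\dots,R_k$, not necessarily distinct, and functions $f_1,\dots,f_k$ with rational values in $[-1,1]$. It applies to every tuple of distinct agents $i_1\in R_1,\dots,i_k\in R_k$. Member $i_t$ has gain $f_t(h,\lambda)$, where $\lambda$ is the multiset of the members' labels.

A *solution* is a finitely supported distribution over vectors of signals, where each agent's signal includes her label. In every outcome, every application of every test must be *vetoed*: some member's expected gain, given her signal, must be at most $0$.

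When the roles in a test are distinct, $\lambda$ determines each member's label. The next lemma implements any veto system with a single type.

**Lemma 4.1.** *Fix $d\ge2$. Consider a veto system whose tests have arity at most $d$ and whose roles each have more than $d$ agents. There is a persuasion instance with one type, one world, $d+1$ additional agents, and $u_0\in\{0,1\}$, such that:*

1. *A stable policy exists.*
2. *If the system has a solution, some stable policy has utility $1$.*
3. *Every stable policy with positive utility yields a solution. In it, the agents of the system are played by distinct agents of the instance, each using a subset of her signals.*

*The number of actions depends only on $d$ and the numbers of labels and tests. When these are fixed, the construction takes polynomial time.*

Intuitively, a recommendation specifies a label and a password shared by the agent's role. An agent who impersonates another role must guess its password, which is too risky. The additional agents record a checksum, from which the utility function recovers the labels that the deviators abandoned.

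## 5 Lower Bounds on the Number of Signals

We want two agents, Alice and Bob, to agree on a large array. For each entry, a third agent will be able to excuse them from one of two tests, but never from both.

**Lemma 5.1 (Agreement test).** *Let $\chi\in\{0,1\}$ be a random variable, let $z$ be a bit known to agent $k$, and let $0<\varepsilon\le1$. For $b\in\{0,1\}$ define*
$$H_b(\chi,z)=\begin{cases}\varepsilon-\chi&\text{if }z=b,\\ \chi&\text{if }z\ne b.\end{cases}$$

1. *At any signal $s_k$, at most one $b$ satisfies $\mathbb E[H_b\mid s_k]\le0$.*
2. *Suppose that, given $s_k$, the event $\chi=1$ implies $z=b$. If $z\neq b$ or $\mathbb P(\chi=1\mid s_k)\ge\varepsilon$, then $\mathbb E[H_b\mid s_k]\le0$.*

We apply this test to each entry of a $(d-1)$-dimensional array. Alice must deem it possible that Bob's array differs from hers in exactly one entry, whichever entry is chosen. Bob must deem it possible that the arrays are equal. Following these beliefs reaches every array.

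**Theorem 5.2.** *For every $d\ge2$ there is a constant $K_d$ with the following property. Let $n\ge(d+1)(d+2)$ and $m=\lfloor n/(d+1)\rfloor-1$. There is an instance with $n$ agents, one type, one world, and at most $K_d$ actions in which:*

- *the optimal utility is $1$; and*
- *in every stable policy with positive utility, at least $m$ agents each have at least $2^{m^{d-1}}$ distinct signals.*

Thus the bound of Theorem 3.1 is tight up to the constant in the exponent.

### Disclosed Recommendations

One might hope to restore short signals by changing the definition. Call a policy *stable under disclosure* if Definition 1 holds when each member conditions on her signal and on the actions recommended to all members. Every member then knows the table $\delta$ exactly. However, what a partner's recommendation reveals about the profile can still depend on who the partner is.

**Theorem 5.3.** *For every fixed $d\ge2$ and every $n\ge5(d+1)$, there is an instance with $n$ agents, five types, one world, and constantly many actions with the following property. Among policies that are stable under disclosure, the optimal utility is $1$, and every policy with positive utility gives some agent at least $2^{n-4(d+1)}$ distinct signals.*

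## 6 Computing an Optimal Private Policy

We now match the upper bounds of Theorem 3.2.

**Theorem 6.1.** *For $d=2$, one type, one world, and a suitable constant number of actions, it is NP-hard to distinguish optimal utility $1$ from optimal utility $0$.*

In the reduction, each pair of agents must agree on three orientations of the edge between them. A single inequality makes all three tournaments transitive. The agents' triples of ranks then form a three-dimensional matching.

**Theorem 6.2.** *For every fixed $d\ge3$, one type, one world, and a suitable constant number of actions, it is EXP-hard to distinguish optimal utility $1$ from optimal utility $0$.*

Here the agreement test makes Alice and Bob assign the same addresses to a set of agents, who serve as the tape of an alternating machine. Since $\mathrm P\ne\mathrm{EXP}$, this rules out polynomial time for $d\ge3$ without any complexity assumption.

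## 7 Conclusion

For constant coalition size and constantly many types and actions, we determined the worst-case signal length and the complexity of private persuasion. Both are already as large as possible with one type and one world.

Our constructions use exact stability and a large constant number of actions. We leave open the case of binary actions, and whether the exponent $n^{d-1}$ is also necessary under disclosure when $d\ge3$.

## A Omitted Proofs

We write $[E]$ for the indicator of an event $E$. In the description of a test, a member whose gain is not specified has constant gain $1$ and so never vetoes.

### A.1 Proofs in Section 3

**Proof of Theorem 3.1.** By (1), a feasible solution defines a policy with signals $(a_i,V_i)$. By (2), agent $i$ vetoes every proposal in $V_i$. So the policy is stable.

Conversely, take a stable policy and let $V_i(s_i)$ be the set of proposals that $i$ vetoes at $s_i$. In every outcome these sets form a veto profile. Let $x$ be the joint distribution of $(\omega,\mathbf a,V)$. The left side of (2) is the sum of $\mathbb P(s_i)\,\mathbb E[G_i\mid s_i]$ over the signals with $a_i=b$ and $V_i(s_i)=U$. Each term is nonpositive, so $x$ is feasible. The utility is unchanged.

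Finally, agent $i$ has at most $|A|\,2^{|P_i|}$ signals, and
$$|P_i|=\sum_{k=1}^d\binom{n-1}{k-1}|A|^k=O(n^{d-1}).\qquad∎$$

**Proof of Theorem 3.2.** The LP has $|\Omega|\,2^{O(n^d)}$ variables and constraints, which gives membership in EXP.

Type-preserving permutations act on the variables and on the constraints (2) by renaming agents everywhere, including inside proposals. This action preserves all coefficients. Form the *summed LP* by replacing each orbit of constraints (2) with its sum.

Every solution of the original LP satisfies the summed LP. Conversely, let $x$ satisfy the summed LP, and let $\bar x$ be its average over the permutations. Averaging preserves (1) and the objective. The left side of a constraint (2) at $\bar x$ is the mean, over its orbit, of the left sides at $x$, so it is nonpositive. Hence both LPs attain the same objective values.

For $d=1$ there is only one veto profile, and a column of the summed LP depends only on $(\omega,\rho_{\mathbf a})$. Removing duplicate columns leaves an LP of polynomial size.

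For $d=2$, consider a constraint $(i,b,U,\pi)$. Define the *color* of $j\ne i$ to be her type together with the set of action pairs whose proposal for $\{i,j\}$ lies in $U$. There are constantly many colors. The orbit of the constraint is characterized by:

- the type of $i$, the action $b$, and the unilateral proposals in $U$;
- the number of agents of each color; and
- the actions in $\pi$ and the color of the partner in $\pi$, if there is one.

So the summed LP has polynomially many rows. Any given column can be computed in polynomial time, since its variable occurs in only $O(n^2)$ of the constraints (2).

The feasible region is bounded. If it is nonempty, an optimal vertex has polynomially many nonzero coordinates, each of polynomial bit length by Cramer's rule. Such a vertex is an NP certificate. ∎

### A.2 Proofs in Section 4

**Proof of Lemma 4.1.**

**Construction.** Add a role of $d+1$ *notaries*, whose labels are the vectors over $\mathbb Z_{d+1}$ indexed by the original labels. For every ordered pair of distinct roles, including the notary role, add a test called a *probe*, with $f_1\equiv0$ and $f_2\equiv1$. Let $n_R$ be the size of role $R$, and let $n=\sum_Rn_R$.

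All $n$ agents have the same type. There are three kinds of actions:

- *plain actions* $(\ell,\kappa)$, where $\ell$ is a label and $\kappa\in\{0,1\}$ is a password; the role of such an action is the role of $\ell$;
- *test actions* $(e,t,\kappa)$, where $t$ is a position in test $e$ and $\kappa\in\{0,1\}$;
- *alarms* $c\in\mathbb Z_{d+1}$.

A profile has a *fault* if one of the following holds:

- **(F1)** Someone plays a test action.
- **(F2)** For some role $R$, more than $n_R$ agents play plain actions of role $R$.
- **(F3)** Two plain actions of the same role have different passwords.
- **(F4)** Each original role $R$ has exactly $n_R$ plain actions, and some notary label being played differs from their histogram modulo $d+1$.

A profile is *legal* if all actions are plain and there is no fault. We use two facts.

**(i)** Switching agents of a legal profile to alarms creates no fault.

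**(ii)** If all actions are plain and there is a fault, some agent can switch to an alarm so that a fault remains. Indeed, (F2), (F3), and (F4) are witnessed by $n_R+1$, $2$, and $n-d$ agents respectively, and each number is less than $n$.

The principal gets $1$ at legal profiles and $0$ elsewhere. If nobody plays a plain action, every agent gets $1$. Otherwise the agents' utilities are as follows.

A plain action pays $0$. Alarm $c$ pays $1$ if there is a fault or someone plays alarm $c-1$, and pays $0$ otherwise. For a test $e$ with roles $R_1,\dots,R_k$, action $(e,t,\kappa)$ pays according to the first rule that applies:

- **(a)** It pays $-1$ unless both of the following hold: the non-plain actions consist of exactly one test action for each position of $e$, and all plain actions of role $R_t$ have password $\kappa$.
- **(b)** It pays $f_t(h,\lambda)$ if the plain actions can be completed to a legal profile by adding $k$ plain actions of roles $R_1,\dots,R_k$. Here $h$ is the histogram of original labels in the completion, and $\lambda$ is the multiset of added labels.
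- **(c)** It pays $1$ in the remaining case.

Rule (b) is well defined. At least one notary remains, and her label gives $h$ modulo $d+1$. Each count increases by between $0$ and $d$, so $h$ and $\lambda$ are determined.

Every utility depends only on the agent's own action and the profile. The claims about the number of actions and the running time follow directly.

**Part 1.** Recommend an alarm to everyone. Every agent gets the maximum utility $1$, so the policy is stable.

**Part 2.** Fix the agents' roles and draw signals from a solution. Give the notaries the correct label. Draw an independent uniform password for each role, and recommend to each agent her label with her role's password. Every outcome is legal, and every agent gets $0$.

Suppose nobody vetoes some proposal. Then no member plays a plain action. The members cannot all play alarms: by (i) there would be no fault, and since at most $d$ alarms are used, some member's alarm $c$ would lack $c-1$. So some member plays a test action. By (a), the members then fill the positions of a single test.

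Suppose the member in position $t$ does not have role $R_t$. The password of $R_t$ is independent of her signal, and some agent outside the coalition still displays it. So she gets $-1$ with probability $1/2$ and at most $1$ otherwise, and she vetoes.

Hence all members have the required roles. Each uses her correct password, since otherwise she surely gets $-1$. Rule (b) now gives each member exactly her gain in the test. A probe is vetoed by its first member, and any other test is vetoed because we started from a solution. This is a contradiction.

**Part 3.** Take a stable policy with positive utility.

*Step 1: an outcome that recommends some plain action is legal.* Plain actions pay $0$, and alarms never pay less. So in no outcome can an agent with a plain recommendation earn $1$ by switching alone to an alarm.

Suppose one agent has a plain recommendation. If another agent plays a test action, any alarm earns her $1$. If another plays alarm $c$, alarm $c+1$ earns her $1$. So all actions are plain, and (ii) then excludes a fault.

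Thus a signal that occurs in a legal outcome occurs only in legal outcomes. Legal outcomes have positive probability, and conditioning on them does not change the posteriors at their signals. We may therefore assume that all outcomes are legal.

*Step 2: every agent knows all roles.* Take an outcome in which $i$ and $j$ have different roles $R$ and $R'$. Propose that they play positions 1 and 2 of the probe for $(R,R')$, each with her own password.

Rule (a) does not apply to a member in any outcome she deems possible. So $j$ is certain to get $1$, by (b) or (c), and $i$ must veto. In the outcomes that $i$ deems possible, she gets $0$ if $j$ has role $R'$ and $1$ otherwise. Hence $i$ is certain that $j$ has role $R'$.

This holds for every $j$ outside role $R$. These agents fill the other roles, so $i$ is also certain that the remaining agents have role $R$. We may therefore condition on one assignment of roles without changing any posterior.

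*Step 3: the tests are vetoed.* Take an outcome and an application of an original test. Propose that its members play the corresponding test actions with their own passwords. By (b), each member gets her gain in the test in every outcome she deems possible. By stability, one of them vetoes. Dropping the notaries leaves a solution. ∎

### A.3 Proofs in Section 5

**Proof of Lemma 5.1.** Part 1 follows from the identity $H_0+H_1=\varepsilon$. For part 2, if $z\ne b$, then $k$ knows that $\chi=0$, so $H_b=0$. If $z=b$, then $\mathbb E[H_b\mid s_k]=\varepsilon-\mathbb P(\chi=1\mid s_k)\le0$. ∎

**Proof of Theorem 5.2.**

**Construction.** The roles are Alice, Bob, and $J_1,\dots,J_{d-1}$, each with $m>d$ agents. Add up to $d$ further Bobs so that the total, including the $d+1$ notaries, is $n$. The roles Alice and Bob have one label each. Each agent $j\in J_t$ has a label $(z_j,w_j)\in\{0,1\}^2$.

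An *entry* is a tuple $v=(j_1,\dots,j_{d-1})\in J_1\times\dots\times J_{d-1}$. Write $k=j_{d-1}$ for its last member, and let $\chi_v=\prod_{t\le d-2}z_{j_t}$. For $d=2$ this product is $1$. The entry is *marked* if all its members have $w=1$.

Let $\mathrm{Idle}$ be the event that nobody has $w=1$. Let $\mathrm{Flip}_v$ be the event that exactly the members of $v$ have $w=1$. Both are determined by the histogram and the labels of $v$. Set
$$\varepsilon=\frac1{(m^{d-1}+1)\,m^{d-2}}.$$

Each test involves an agent $X$, of role Alice or Bob, and the members of an entry $v$. So it has arity $d$.

- **(S1)** $X$ gains $\varepsilon-\chi_v[\mathrm{Idle}]$.
- **(S2)** $X$ gains $\varepsilon-[\mathrm{Flip}_v]$.
- **(S3)** There is one test for each $b\in\{0,1\}$ and $p\in\{0,1\}^{d-1}$. Let $b'=1-b$ if $X$ is a Bob and $p$ is all ones, and let $b'=b$ otherwise. Then:
  - $X$ gains $\chi_v[\mathrm{Idle}][z_k=b]$;
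  - each $j_t$ with $t\le d-2$ gains $[w_{j_t}=p_t]$;
  - $k$ gains $[w_k=p_{d-1}]\,H_{b'}(\chi_v,z_k)$.

The numbers of labels and tests depend only on $d$. By Lemma 4.1, it suffices to show that a solution exists and that, in every solution, each Alice has at least $2^{m^{d-1}}$ signals.

**Every solution has many signals.** Fix any Alice and any Bob, with signals $s_A$ and $s_B$. For either of them, define
$$M(s_X)_v=\{b:\ \mathbb P(\mathrm{Idle},\ \chi_v=1,\ z_k=b\mid s_X)>0\}.$$
This set is nonempty by (S1).

Take an outcome and an entry $v$, and let $p$ be the actual $w$-bits of its members. If $b\in M(s_X)_v$, then only $k$ can veto (S3), so $\mathbb E[H_{b'}\mid s_k]\le0$. By Lemma 5.1, at most one value of $b'$ has this property.

Hence $M(s_A)_v$ and $M(s_B)_v$ are singletons, and they differ exactly when $v$ is marked. We regard $M(s_A)$ and $M(s_B)$ as binary arrays indexed by entries.

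Let $M$ be the array of some signal of Alice, and let $v$ be an entry. By (S2), she deems a $\mathrm{Flip}_v$ outcome possible. There Bob's array is $M$ with entry $v$ flipped. By (S1), Bob in turn deems an $\mathrm{Idle}$ outcome possible, and there Alice's array equals his.

So the set of Alice's arrays is closed under flipping any entry. It therefore contains all $2^{m^{d-1}}$ arrays.

**A solution exists.** Draw the following independently and uniformly:

- a binary array $M$;
- an element $u$ that is either an entry or the symbol $\bot$;
- a tuple $r\in J_1\times\dots\times J_{d-2}$.

Set $w=1$ exactly on the members of $u$. In $J_1,\dots,J_{d-2}$, set $z=1$ exactly on the members of $r$. For $k\in J_{d-1}$, set $z_k=M_{(r,k)}$.

Tell $M$ to the Alices and to the agents in $J_{d-1}$. Tell the Bobs $M$ with entry $u$ flipped, or $M$ itself if $u=\bot$. Agents learn nothing else except their own labels.

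The array $M^X$ told to $X$ is independent of $(u,r)$. So $X$ vetoes (S1) and (S2). For (S3) there are three cases.

1. If $p$ is not the actual pattern of $w$-bits, some member of $v$ knows that her gain is $0$.
2. If $b\ne M^X_v$, then $X$ knows that her gain is $0$, since $\mathrm{Idle}$ and $\chi_v=1$ imply $z_k=M^X_v$.
3. Otherwise $b'=M_v$. Given $M$, the event $\chi_v=1$ implies $z_k=b'$. Given $M$ and $w_k$, this event has probability $m^{-(d-2)}\ge\varepsilon$, and observing $z_k=b'$ cannot lower that probability. So $k$ vetoes by Lemma 5.1. ∎

**Proof of Theorem 5.3.**

**A variant of Lemma 4.1.** Modify the construction of that lemma as follows. Make each role, including the notary role, a type. Remove probes, passwords, and (F3). Replace (F2) by "some agent plays a plain action whose role is not her type." In rule (a), replace the password condition by the condition that the agent has type $R_t$.

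Facts (i) and (ii) still hold. Step 1 uses only unilateral deviations, which disclosure does not affect. So a policy with positive utility that is stable under disclosure can again be conditioned on legal outcomes.

Now suppose all outcomes are legal. As in Part 2, some member of a proposal has nonpositive gain in every outcome, unless the members fill the positions of one test and have the required types. In that case their gains are exactly those of the test.

Hence the conclusions of Lemma 4.1 hold under disclosure, with roles as types, if the members of a test also condition on each other's labels. We construct a veto system under this convention.

**Construction.** The roles Alice, Bob, and *flag* each have $d+1$ agents and labels $\{0,1\}$. There are $m=n-4(d+1)$ *cells*, with labels $\ell_j\in\{0,1,*\}$. Define the following events.

- $\mathrm{Ref}_c$, for $c\in\{0,1,*\}$: all flags are $0$ and all cells have label $c$. Their union is $\mathrm{Ref}$.
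- $\mathrm{Data}$: all flags are $1$.
- $\mathrm{Idle}$: $\mathrm{Data}$ holds, no cell has label $*$, and the label of every Alice and Bob is the parity of the cells' labels.
- $\mathrm{Flip}$: $\mathrm{Data}$ holds, exactly one cell has label $*$, and every Alice's label differs from every Bob's.

Let $\varepsilon=1/(4(m+1))$. For $X$ of role Alice or Bob, and a cell $j$, the tests are:

- **(D1)** $X$ alone gains $\frac14-[E]$, with one test for each $E\in\{\mathrm{Ref}_0,\mathrm{Ref}_1,\mathrm{Ref}_*,\mathrm{Data}\}$. In a fifth test, $X$ alone gains $\varepsilon-[\mathrm{Idle}]$.
- **(D2)** $X$ gains $\frac23[\mathrm{Ref}]-[\mathrm{Data}]$, and $j$ gains $[\mathrm{Data}][\ell_j\ne *]$.
- **(D3)** $X$ gains $4\varepsilon[\mathrm{Ref}]-[\mathrm{Flip}]$, and $j$ gains $[\ell_j=*]$.

**Every solution has many signals.** Fix an Alice and a Bob. The four events $E$ in (D1) are disjoint, so each has probability exactly $1/4$ given $s_X$.

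In a $\mathrm{Data}$ outcome with $\ell_j=b\ne *$, cell $j$ does not veto (D2). So $X$ does, which means
$$\mathbb P(\mathrm{Data},\ \ell_j=b\mid s_X)\ge\tfrac23\cdot\tfrac14>\tfrac18.$$
At most one bit $b$ can satisfy this. At least one does, because $X$ deems $\mathrm{Idle}$ possible. Call it $x(s_X)_j$. The same $\mathrm{Idle}$ outcome shows that the label of $X$ is the parity of the string $x(s_X)$.

Applying (D3) in a $\mathrm{Ref}_*$ outcome gives $\mathbb P(\mathrm{Flip},\ \ell_j=*\mid s_X)\ge\varepsilon$ for every $j$. In such a $\mathrm{Flip}$ outcome, Alice's and Bob's strings agree outside $j$ and have different parities. So they differ exactly at $j$. In an $\mathrm{Idle}$ outcome they are equal. As in the previous proof, Alice's strings are closed under flipping any bit, so she has at least $2^m$ signals.

**A solution exists.** Draw independently and uniformly a string $x\in\{0,1\}^m$, an element $u\in\{1,\dots,m,\bot\}$, and a mode in $\{0,1,*,\mathrm{data}\}$.

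Tell $x$ to the Alices. Tell the Bobs $x$ with bit $u$ flipped, or $x$ itself if $u=\bot$. Label each of them with the parity of the string she is told. In mode $c\in\{0,1,*\}$, all flags are $0$ and all cells have label $c$. In the data mode, all flags are $1$, cell $u$ has label $*$, and every other cell $j$ has label $x_j$. Tell the mode to the cells.

Given the string of $X$, the mode and $u$ are uniform. So $X$ vetoes (D1).

Cell $j$ vetoes (D2) unless the mode is data and $\ell_j=b\ne *$. In that case $b$ is bit $j$ of the string of $X$. Hence $\mathbb P(\mathrm{Data},\ \ell_j=b\mid s_X)=m\varepsilon\ge1/6$, and $X$ vetoes.

Cell $j$ vetoes (D3) unless $\ell_j=*$. In that case the expected gain of $X$ is proportional to $4\varepsilon\cdot\frac14-\varepsilon=0$. ∎

### A.4 Proofs in Section 6

**Proof of Theorem 6.1.** We reduce from three-dimensional matching, which is NP-complete (Karp 1972). Given $W\subseteq\{0,\dots,m-1\}^3$ with $m\ge3$, it asks for $m$ triples of $W$ that take every value once in each coordinate. By Lemma 4.1, it suffices to build a veto system with tests of arity at most $2$ that has a solution exactly when such a matching exists.

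We use a classical fact (Kendall and Babington Smith 1940). A tournament with out-degrees $t_1,\dots,t_m$ has $\binom m3-\sum_j\binom{t_j}2$ cyclic triangles. Since $\sum_jt_j=\binom m2$, it follows that
$$\sum_jt_j^2\le\sum_{i=0}^{m-1}i^2.\tag{3}$$
Equality holds exactly for transitive tournaments, whose out-degrees are $0,\dots,m-1$.

**Construction.** There are three *auditors*, with a single label, and $m$ *vertices*. The label of a vertex is either $*$ or a vector $c\in\{0,1\}^3$. Write $\bar c$ for the complement of $c$.

Let $\mathrm{Main}$ be the event that all vertices are starred. Let $\mathrm{Solo}$ be the event that exactly one vertex is starred and the sum $t$ of the other vertices' labels lies in $W$. Set $\tau=\frac3m\sum_{i=0}^{m-1}i^2$. The tests are:

- **(N1)** An auditor alone gains $1-[\mathrm{Main}]-[\mathrm{Solo}]$.
- **(N2)** An auditor alone gains $[\mathrm{Solo}]\,(\tau-\|t\|^2)/(3m^2)$.
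- **(N3)** A vertex $j$ alone gains $\pm[\ell_j=*]\,([\mathrm{Main}]-[\mathrm{Solo}])$, with one test for each sign.
- **(N4)** For each $c$, there is a test on two vertices $(j,k)$ with label multiset $\lambda$:
  - $j$ gains $[\mathrm{Solo}][\lambda=\{*,c\}]-[*\notin\lambda]$;
  - $k$ gains $[\mathrm{Solo}][*\in\lambda][\lambda\ne\{*,\bar c\}]-[*\notin\lambda]$.

**From a solution to a matching.** By (N1) and (N3), a starred vertex assigns probability $1/2$ to each of $\mathrm{Main}$ and $\mathrm{Solo}$. In particular, a $\mathrm{Main}$ outcome exists, and every starred signal occurs in one.

For a starred signal $s_j$ and a vertex $k\ne j$, let $C(s_j,k)$ be the set of labels of $k$ in the $\mathrm{Solo}$ outcomes that $j$ deems possible. This is a nonempty subset of $\{0,1\}^3$.

Take a $\mathrm{Main}$ outcome and $c\in C(s_j,k)$. Then $j$ does not veto (N4) for $c$. So $k$ does, which gives $C(s_k,j)=\{\bar c\}$. Exchanging $j$ and $k$ gives $C(s_j,k)=\{c\}$.

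Thus each $\mathrm{Main}$ outcome defines three tournaments, one per coordinate. The triple $t(s_j)$ of out-degrees of $j$ depends only on $s_j$. It equals $t$ in every $\mathrm{Solo}$ outcome that $j$ deems possible, so $t(s_j)\in W$. Therefore
$$\begin{aligned}\mathbb E\big[[\mathrm{Solo}](\tau-\|t\|^2)\big]&=\sum_j\sum_{s_j\text{ starred}}\tfrac12\,\mathbb P(s_j)\big(\tau-\|t(s_j)\|^2\big)\\&=\mathbb E\Big[[\mathrm{Main}]\sum_j\big(\tau-\|t(s_j)\|^2\big)\Big].\end{aligned}$$
The first expression is nonpositive by (N2), averaged over an auditor's signals. By (3), the sum in the last expression is nonnegative in every $\mathrm{Main}$ outcome. So it is zero, and all three tournaments are transitive. The triples $t(s_j)$ form a matching.

**From a matching to a solution.** Assign the triples of the matching to the vertices by a uniformly random bijection $j\mapsto t^j$. Let $c(j,k)_r=[t^j_r>t^k_r]$ for $r=1,2,3$. Then $\sum_{k\ne j}c(j,k)=t^j$, and $c(k,j)$ is the complement of $c(j,k)$.

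Independently, draw $u$ uniformly from the vertices and $\bot$. If $u=\bot$, star every vertex. Otherwise star only $u$, and give each other vertex $k$ the label $c(u,k)$. Tell each starred vertex $j$ her row $c(j,\cdot)$. All other agents learn only their labels.

Test (N1) is vetoed because every outcome is $\mathrm{Main}$ or $\mathrm{Solo}$. Test (N2) is vetoed because the mean of $\|t^j\|^2$ is $\tau$. Test (N3) is vetoed because a starred vertex $j$ finds $u=j$ and $u=\bot$ equally likely, and an unstarred vertex gains $0$.

Consider (N4). By symmetry, an unstarred member believes that her partner is starred with probability $1/(m-1)\le1/2$, so she vetoes. If both members are starred, then $j$ has gain $0$ when $c\ne c(j,k)$, and $k$ has gain $0$ when $c=c(j,k)$. ∎

**Proof of Theorem 6.2.**

**The source problem.** A *machine* has $m$ binary cells, states $Q=\{0,\dots,r\}$ with $r\ge m$, and an address map $\alpha:Q\to\{1,\dots,m\}$. It also has sets $\Delta_\beta(q,b)\subseteq Q\times\{0,1\}$ for $\beta\in\{1,2\}$, $q\in Q$, and $b\in\{0,1\}$.

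A configuration $(q',y)$ is a *$\beta$-successor* of $(q,x)$ if $y$ agrees with $x$ outside cell $j=\alpha(q)$ and $(q',y_j)\in\Delta_\beta(q,x_j)$. A set of configurations is *closed* if it contains $(0,0^m)$ and each of its elements has both a 1-successor and a 2-successor in the set.

We require an initial sweep: for $q<m$, we have $\alpha(q)=q+1$, and all transitions from $q$ lead to state $q+1$.

Deciding whether a closed set exists is EXP-hard. Indeed, EXP equals alternating polynomial space (Chandra, Kozen, and Stockmeyer 1981). Take an alternating Turing machine with one binary tape of polynomial length $m>d$, with at most two moves per step, that halts on every branch. Store its head position in $q$, and use the initial sweep to write its input.

At existential states, let both $\Delta_1$ and $\Delta_2$ contain all available moves. At universal states, let $\Delta_\beta$ contain only the $\beta$-th move, repeating the move if there is just one. Let accepting states loop, and give rejecting states no moves.

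If the input is accepted, the sweep together with the configurations from which the Turing machine accepts is closed. Conversely, induction on the remaining running time shows that it accepts from every reachable configuration in a closed set.

**Construction.** The roles are:

- Alice and Bob, each with $d+1$ agents and one label;
- $m$ *cells*, with labels $(x,y,z)\in\{0,1\}^3$;
- $r$ *registers*, with labels $(x,y)\in\{0,1\}^2$;
- $m$ *rulers*, with labels $z\in\{0,1\}$.

Let $q$ and $q'$ be the sums of the registers' $x$-bits and $y$-bits, respectively. A cell is *selected* if its $z$-bit is $1$. The following events depend only on the histogram.

- $\mathrm{Idle}$: every cell and register has $x=y$.
- $\mathrm{Reset}$: every cell and register has $y=0$.
- $\mathrm{Step}_\beta$: exactly one cell $j$ is selected, all other cells have $x=y$, the rulers' bits sum to $\alpha(q)$, and $(q',y_j)\in\Delta_\beta(q,x_j)$.

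Let $\varepsilon=1/(4m)$, let $X$ have role Alice or Bob, and let $b$ range over $\{0,1\}$. The tests are:

- **(E1)** For an Alice and a cell or register $i$: Alice gains $[x_i\ne b]$, and $i$ gains $[x_i=b]$. The same tests apply to Bob, with $y$ in place of $x$.
- **(E2)** An Alice alone gains $\frac14-[E]$, for each $E\in\{\mathrm{Reset},\mathrm{Step}_1,\mathrm{Step}_2\}$.
- **(E3)** For $X$ and a cell $j$: $X$ gains $\varepsilon-z_j[\mathrm{Idle}]$.
- **(E4)** For $X$, a cell $j$, and a ruler $k$: $X$ gains $z_j[z_k=b]$, and $k$ gains $H_b(z_j,z_k)$.

There are constantly many labels and tests, and every arity is at most $3$. By Lemma 4.1, it remains to show that a solution exists exactly when a closed set does.

**From a solution to a closed set.** Fix an Alice and a Bob. By (E1), her signal determines all $x$-bits, and his determines all $y$-bits. Define
$$M(s_X)_{jk}=\{b:\ \mathbb P(z_j=1,\ z_k=b\mid s_X)>0\}.$$
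This set is nonempty by (E3). For each of its elements $b$, only $k$ can veto (E4). By Lemma 5.1, in every outcome $M(s_A)_{jk}$ and $M(s_B)_{jk}$ are the same singleton. So Alice and Bob hold the same binary matrix.

Fix a matrix $M$ that occurs, and let $O$ be the set of outcomes in which they hold it. Any outcome that either of them deems possible from an outcome in $O$ is again in $O$. Give cell $j$ the *address* $\sum_kM_{jk}$. Whenever $j$ is selected in an outcome of $O$, the rulers' bits sum to her address.

Let $U$ be the set of pairs $(q,x)$ that occur in $O$, where $x$ lists the cells' $x$-bits. Every pair $(q',y)$ that occurs in $O$ also belongs to $U$. This is because, by (E3), Bob deems possible an $\mathrm{Idle}$ outcome, and it has the same $y$-bits.

Now apply (E2). A $\mathrm{Reset}$ outcome shows that $(0,0^m)\in U$. For each $(q,x)\in U$ and each $\beta$, a $\mathrm{Step}_\beta$ outcome gives a cell $j$ of address $\alpha(q)$ and a pair $(q',y)\in U$. Here $y$ agrees with $x$ outside $j$, and $(q',y_j)\in\Delta_\beta(q,x_j)$.

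Following the initial sweep from $(0,0^m)$ shows that each address $1,\dots,m$ belongs to some cell. There are only $m$ cells, so each belongs to exactly one. When the cells are ordered by address, $U$ is a closed set.

**From a closed set to a solution.** Define four maps on the closed set. Map $F_0$ is the identity, $F_1$ and $F_2$ choose a 1-successor and a 2-successor, and $F_3$ is constantly $(0,0^m)$. Let $\nu$ be a stationary distribution of the finite Markov chain that applies a uniformly random one of these maps.

Draw $(q,x)\sim\nu$ and an independent uniform mode $\beta\in\{0,1,2,3\}$. Set $(q',y)=F_\beta(q,x)$. The cells carry $x$ and $y$, and the registers carry $q$ and $q'$ in unary.

Select cell $\alpha(q)$ in modes 1 and 2. In the other modes, select an independent uniform cell. If cell $j$ is selected, give ruler $k$ the bit $[k\le j]$. Tell $(q,x)$ to the Alices and $(q',y)$ to the Bobs. All other agents learn only their labels.

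In (E1), Alice or Bob vetoes when the bit equals $b$, and $i$ vetoes otherwise. Test (E2) is vetoed because Alice finds the four modes equally likely.

By stationarity, $(q',y)$ also has distribution $\nu$. Hence both Alice and Bob assign probability exactly $\varepsilon$ to mode $0$ with a given cell selected. So they veto (E3).

In (E4), if $b\ne[k\le j]$, the gain of $X$ is identically $0$. Otherwise $z_j=1$ implies $z_k=b$, and
$$\mathbb P(z_j=1\mid z_k=b)\ge\mathbb P(z_j=1)\ge\varepsilon.$$
So $k$ vetoes by Lemma 5.1. ∎
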